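# A short proof of the safe-screening rules for atomic-norm regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gap-based safe-screening rules certify that certain atoms play no part in the solution of an atomic-norm regularized problem. Fan, Fang, and Friedlander established such rules for three problem formulations by locating the dual solution in a ball. This paper derives all three rules from the discriminant of one quadratic polynomial. The proof starts from the definitions and uses no dual solution, strong duality, or strong convexity. It does not even use convexity of the loss. For the formulation with a constraint on the loss, it also removes the need for bounds on the optimal multiplier.

**Keywords** sparse optimization, safe screening, duality gap.

## 1 Introduction

In atomic-sparse optimization, one looks for a solution of the form
$$x^*=\sum_{a\in\mathcal A}c_a a,\qquad c_a\ge 0,$$
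that uses only a few elements of a prescribed set $\mathcal A\subseteq\mathbb R^n$. A safe-screening rule proves, before $x^*$ is known, that some of these coefficients vanish. The main theorem of Fan, Fang, and Friedlander [3, Theorem 5] gives such a rule for three standard formulations. A dual feasible vector assigns a score to each atom, and an atom may be discarded if its score trails the best score by more than an explicit multiple of the square root of the duality gap.

We give a short proof of this theorem, based on the following idea. The dual vector splits the loss into an affine function, whose slopes are determined by the scores, and a smooth nonnegative remainder. At $x^*$ the remainder is at most the gap, and a smooth nonnegative function is nearly flat wherever it is small. Hence, if $x^*$ carried weight on an atom with a poor score, moving weight off that atom would improve $x^*$.

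## 2 Related work

Safe screening originates with El Ghaoui et al. [2], and the gap-based rules with Fercoq et al. [6] and Ndiaye et al. [10]. The usual proof encloses the dual solution in a ball by strong convexity, and then applies an optimality condition that links the dual solution to the primal support. Fan et al. follow this plan in [3] and in a later version of that work [4]. For one-norm penalties, Herzet et al. [8] obtain screening tests without a safe region, and recover a variant of the gap test.

The closest earlier argument is that of Sun and Bach [13, Property 1, Lemma 1, and Theorem 2]. They show that the negative gradient at the solution exposes the support, bound the gradient error by the gap, and combine the two facts. Their theorem covers gauge penalties and gauge constraints, with the dual vector taken to be the negative gradient at the current point. It does not treat a constraint on the loss.

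The ingredients of our proof are known. The remainder is a Fenchel–Young loss, one of the two terms in the standard splitting of the duality gap; see, e.g., Aubin-Frankowski and De Castro [1, Theorem 1]. Bounding the slope of a nonnegative function by a discriminant is the classical argument for Glaeser's inequality [7], known in learning theory as self-bounding [12]. Applied to the remainder, it gives a directional form of the refined Fenchel–Young inequality, which Ndiaye et al. [11] use for grid search and Tran et al. [14] use to build safe balls. Moving weight between two atoms is the pairwise Frank–Wolfe step [9]. Our contribution is the observation that the slope bound, applied along a single such move, already is the screening rule in all three formulations. No result from these works is assumed below.

## 3 Preliminaries

We use the notation of [3]. The set $\mathcal A\subseteq\mathbb R^n$ is compact and $0\in\operatorname{conv}\mathcal A$. Sums over atoms have finitely many nonzero terms, and $\|\cdot\|$ is the Euclidean norm.

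▶ **Definition 1** (Gauge and support functions). For $x,z\in\mathbb R^n$, let
$$\gamma_{\mathcal A}(x)=\inf\Big\{\sum_{a\in\mathcal A} c_a \;\Big|\; x=\sum_{a\in\mathcal A} c_a a,\ c_a\ge0\Big\},\qquad \sigma_{\mathcal A}(z)=\max_{a\in\mathcal A}\,\langle a,z\rangle .$$

Pairing each decomposition of $x$ with $z$ shows that, whenever $\gamma_{\mathcal A}(x)$ is finite,
$$\langle x,z\rangle\le\gamma_{\mathcal A}(x)\,\sigma_{\mathcal A}(z).\tag{1}$$

▶ **Definition 2** (Atomic support). A support $\mathcal S_{\mathcal A}(x)$ consists of the atoms with $c_a>0$ in a decomposition of $x$ that attains $\gamma_{\mathcal A}(x)$.

A vector may have several supports. Our statements hold for each of them.

▶ **Definition 3** ($\epsilon$-exposed face). For $\epsilon\ge0$, let
$$\mathcal F_{\mathcal A}(z,\epsilon)=\{\,a\in\mathcal A\mid \sigma_{\mathcal A}(z)-\langle a,z\rangle\le\epsilon\,\},\qquad \mathcal F_{\mathcal A}(z)=\mathcal F_{\mathcal A}(z,0).$$

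## 4 Problem setting

Fix a linear map $M:\mathbb R^n\to\mathbb R^m$, a vector $b\in\mathbb R^m$, and positive parameters $\lambda,\tau,\alpha$. Let $f:\mathbb R^m\to\mathbb R$ be $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. Integrating the gradient along a segment gives
$$f(w+v)\le f(w)+\langle\nabla f(w),v\rangle+\tfrac L2\|v\|^2\qquad\text{for all } w,v\in\mathbb R^m.\tag{2}$$

Write $\ell(x)=f(b-Mx)$ for the loss. The three primal problems are
$$\underset{x}{\text{minimize}}\quad p_1(x):=\ell(x)+\lambda\gamma_{\mathcal A}(x),\tag{P$_1$}$$
$$\underset{x}{\text{minimize}}\quad p_2(x):=\ell(x)\quad\text{subject to}\quad\gamma_{\mathcal A}(x)\le\tau,\tag{P$_2$}$$
$$\underset{x}{\text{minimize}}\quad p_3(x):=\gamma_{\mathcal A}(x)\quad\text{subject to}\quad \ell(x)\le\alpha.\tag{P$_3$}$$

With $f^*(y)=\sup_w\{\langle w,y\rangle-f(w)\}$ and $M^*$ the adjoint of $M$, their duals are
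$$\underset{y}{\text{minimize}}\quad d_1(y):=f^*(y)-\langle b,y\rangle\quad\text{subject to}\quad\sigma_{\mathcal A}(M^*y)\le\lambda,\tag{D$_1$}$$
$$\underset{y}{\text{minimize}}\quad d_2(y):=f^*(y)-\langle b,y\rangle+\tau\sigma_{\mathcal A}(M^*y),\tag{D$_2$}$$
$$\underset{y,\ \beta>0}{\text{minimize}}\quad d_3(y,\beta):=\beta f^*(y/\beta)+\beta\alpha-\langle b,y\rangle\quad\text{subject to}\quad\sigma_{\mathcal A}(M^*y)\le1.\tag{D$_3$}$$

Fan et al. also assume that $f$ is convex and that strong duality holds, with dual solutions $y_i^*$ and, for (D$_3$), an optimal multiplier $\beta^*$. The theorem below needs neither assumption.

## 5 The gap-based safe-screening rule

Let $\|M\|_{\mathcal A}=\max_{a\in\mathcal A}\|Ma\|$. The following is [3, Theorem 5], with a stronger part (c). Its complete proof is in Appendix A.

▶ **Theorem 4** (Gap-based safe-screening rules). *For $i\in\{1,2,3\}$, let $x_i^*$ solve* (P$_i$)*, and let $x_i$ and $y_i$ be feasible for* (P$_i$) *and* (D$_i$)*. Then*
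$$\mathcal S_{\mathcal A}(x_i^*)\subseteq\mathcal F_{\mathcal A}(M^*y_i,\epsilon_i),$$
*where*

a) $\epsilon_1=\|M\|_{\mathcal A}\sqrt{2L\,(p_1(x_1)+d_1(y_1))}$,

b) $\epsilon_2=2\|M\|_{\mathcal A}\sqrt{2L\,(p_2(x_2)+d_2(y_2))}$,

c) $\epsilon_3=2\|M\|_{\mathcal A}\sqrt{2\beta L\,(p_3(x_3)+d_3(y_3,\beta))}$, *for any* $\beta>0$.

The thresholds in (a) and (b) are those of [3]. In part (c), Fan et al. require bounds $0<\underline\beta\le\beta^*\le\bar\beta$ and use the threshold
$$2\|M\|_{\mathcal A}\sqrt{2\bar\beta L\,\big(p_3(x_3)+\max\{d_3(y_3,\underline\beta),\,d_3(y_3,\bar\beta)\}\big)}.\tag{3}$$
This is at least our $\epsilon_3$ with $\beta=\bar\beta$, so their statement follows. The variant in [4, Theorem 5], where dual suboptimality replaces the gap, follows under strong duality by taking $x_i=x_i^*$.

Table 1 compares the two proofs.

| Step in the proof of [3] | Counterpart in Appendix A |
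|---|---|
| Support identification at $y^*$, quoted from [5] | Moving weight off one atom |
| Strong convexity of $f^*$, quoted as [3, Lemma 13] | One discriminant |
| Strong duality and a dual solution | Not needed |
| Subgradient optimality and a bound on $\lVert y-y^*\rVert$ for each dual | Not needed |
| Comparison of $\sigma_{\mathcal A}(M^*y)$ with $\sigma_{\mathcal A}(M^*y^*)$ | Not needed |
| Bounds on $\beta^*$ and convexity of the perspective of $f^*$ | Not needed |

**Table 1** Ingredients of the original proof and of the present one.

The safe-region approach rests on the inclusion $\mathcal S_{\mathcal A}(x^*)\subseteq\mathcal F_{\mathcal A}(M^*y^*)$. Our proof does not pass through this inclusion, which can in fact fail under the hypotheses of Theorem 4.

▶ **Example 5** (Limitation of support identification). Consider (P$_2$) with $m=n=1$, $\mathcal A=\{\pm1\}$, $M=1$, $b=0$, $\tau=1$, and the nonconvex $2$-smooth function $f(w)=w-2\sin w$. The loss $\ell(x)=2\sin x-x$ is strictly increasing on $[-1,1]$, so $x^*=-1$ and $\mathcal S_{\mathcal A}(x^*)=\{-1\}$. The conjugate $f^*$ is finite only at $1$, so $y^*=1$ and $\mathcal F_{\mathcal A}(M^*y^*)=\{1\}$. ◀

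## 6 Gap-based safe screening under strong duality

The proof in [3] also places the whole face exposed by $M^*y_i^*$ inside the $\epsilon_i$-exposed face, and Propositions 6 and 10 of that paper use this by-product. Our argument recovers it. It also shows that an upper bound on $\beta^*$, when available, halves the threshold. Neither fact is needed for Theorem 4.

▶ **Proposition 6** (Consequences of a zero gap). *In the setting of Theorem 4, suppose that a dual feasible $y_i^*$, together with some $\beta^*>0$ if $i=3$, has zero duality gap with $x_i^*$.*

a) *The inclusion $\mathcal F_{\mathcal A}(M^*y_i^*)\subseteq\mathcal F_{\mathcal A}(M^*y_i,\epsilon_i)$ holds for $i=2,3$. It holds for $i=1$ if $\mathcal S_{\mathcal A}(x_1^*)$ is nonempty.*

b) *If $i=3$ and $\beta\ge\beta^*$, then $\mathcal S_{\mathcal A}(x_3^*)\subseteq\mathcal F_{\mathcal A}(M^*y_3,\epsilon_3/2)$.*

In particular, under the hypotheses of [3], the leading factor $2$ in (3) can be deleted.

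The condition for $i=1$ in part (a) cannot be dropped. Take $\mathcal A=\{\pm1\}$, $M=1$, $b=0$, $f(w)=w^2/2$, $x_1=0$, and $y_1=\lambda$. Then $y_1^*=0$ exposes both atoms, whereas $\epsilon_1=\lambda$ and $\mathcal F_{\mathcal A}(\lambda,\lambda)=\{1\}$.

## 7 Conclusion

The three gap-based rules have one explanation: an optimal point cannot carry weight on an atom that fails the test, because moving that weight would improve the point. This argument needs only smoothness of the loss and the definition of the conjugate. For (P$_3$), it makes $\beta$ a free parameter, which can be chosen to minimize the threshold.

## References

1. P.-C. Aubin-Frankowski and Y. De Castro. Fenchel–Young duality gaps: Certified early stopping for regularized inverse problems. arXiv:2609.17629, 2026.
2. L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination in sparse supervised learning. *Pacific J. Optim.*, 8(4):667–698, 2012.
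3. Z. Fan, H. Fang, and M. P. Friedlander. Safe-screening rules for atomic-norm regularization. Manuscript.
4. Z. Fan, H. Fang, and M. P. Friedlander. Cardinality-constrained structured data-fitting problems. arXiv:2107.11373.
5. Z. Fan, H. Jeong, Y. Sun, and M. P. Friedlander. Atomic decomposition via polar alignment: The geometry of structured optimization. *Found. Trends Optim.*, 3(4):280–366, 2020.
6. O. Fercoq, A. Gramfort, and J. Salmon. Mind the duality gap: Safer rules for the Lasso. In *Proceedings of ICML*, 2015.
7. G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 13(2):203–210, 1963.
8. C. Herzet, C. Elvira, and H.-P. Dang. Region-free safe screening tests for $\ell_1$-penalized convex problems. In *Proceedings of EUSIPCO*, 2022.
9. S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank–Wolfe optimization variants. In *Advances in Neural Information Processing Systems*, 2015.
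10. E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon. Gap safe screening rules for sparsity enforcing penalties. *J. Mach. Learn. Res.*, 18(128):1–33, 2017.
11. E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi. Safe grid search with optimal complexity. In *Proceedings of ICML*, 2019.
12. N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *Advances in Neural Information Processing Systems*, 2010.
13. Y. Sun and F. Bach. Safe screening for the generalized conditional gradient method. arXiv:2002.09718, 2020.
14. T.-L. Tran, C. Elvira, H.-P. Dang, and C. Herzet. One to beat them all: "RYU" – a unifying framework for the construction of safe balls. *Open J. Math. Optim.*, 6, article 7, 2025.

# Appendix

## A Proof of Theorem 4

**Proof.** Write $x^*=x_i^*$, $y=y_i$, and $z=M^*y$, and set $\beta=1$ if $i=1,2$. Let $G$ be the gap $p_i+d_i$ that appears in $\epsilon_i$; we may assume it is finite. By the definition of $f^*$,
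$$h(x):=\beta\ell(x)+\beta f^*(y/\beta)-\langle b-Mx,y\rangle\ \ge\ 0\qquad\text{for all }x\in\mathbb R^n.$$
By (1) and feasibility, $\langle x^*,z\rangle$ is at most $\lambda\gamma_{\mathcal A}(x^*)$, $\tau\sigma_{\mathcal A}(z)$, or $\gamma_{\mathcal A}(x^*)$ for $i=1,2,3$, respectively, and $\ell(x^*)\le\alpha$ if $i=3$. Hence $h(x^*)\le p_i(x^*)+d_i\le G$. For any $u\in\mathbb R^n$, inequality (2) now gives
$$0\le h(x^*+tu)\le G+t\langle u,\nabla h(x^*)\rangle+\tfrac12\beta L\|Mu\|^2t^2\qquad\text{for all }t\in\mathbb R.$$
The polynomial on the right therefore has nonpositive discriminant. Since $\nabla h=\beta\nabla\ell+z$,
$$\beta\langle u,\nabla\ell(x^*)\rangle+\langle u,z\rangle\le\|Mu\|\sqrt{2\beta LG}.\tag{4}$$

Let $a\in\mathcal S_{\mathcal A}(x^*)$ have coefficient $c_a>0$, and let $0<t\le c_a$.

**a)** Take $u=-a$. Removing weight $t$ from $a$ shows that $\gamma_{\mathcal A}(x^*+tu)\le\gamma_{\mathcal A}(x^*)-t$, so optimality forces $\ell(x^*+tu)\ge\ell(x^*)+\lambda t$. Letting $t\downarrow0$ gives $\langle u,\nabla\ell(x^*)\rangle\ge\lambda\ge\sigma_{\mathcal A}(z)$, and (4) yields $\sigma_{\mathcal A}(z)-\langle a,z\rangle\le\epsilon_1$.

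**b), c)** Take $u=a'-a$, where $a'\in\mathcal A$ attains $\sigma_{\mathcal A}(z)$. Moving weight $t$ from $a$ to $a'$ shows that $\gamma_{\mathcal A}(x^*+tu)\le\gamma_{\mathcal A}(x^*)$, so optimality forces $\ell(x^*+tu)\ge\ell(x^*)$. For (P$_2$), this is because $x^*+tu$ is feasible. For (P$_3$), we would otherwise have $\ell(x^*+tu)<\alpha$, and then $\theta(x^*+tu)$, with $\theta$ slightly below $1$, would be feasible with gauge at most $\theta\gamma_{\mathcal A}(x^*)<\gamma_{\mathcal A}(x^*)$. Letting $t\downarrow0$ gives $\langle u,\nabla\ell(x^*)\rangle\ge0$. Since $\|Mu\|\le2\|M\|_{\mathcal A}$, inequality (4) yields $\sigma_{\mathcal A}(z)-\langle a,z\rangle\le\epsilon_i$. ◀

## B Proof of Proposition 6

**Proof.** Keep the notation of Appendix A. Let $z^*=M^*y_i^*$, and set $\beta^*=1$ if $i=1,2$. The function $h$ formed with $(y_i^*,\beta^*)$ in place of $(y,\beta)$ is nonnegative, and it vanishes at $x^*$ because the gap is zero. Its gradient there is thus zero, that is, $\beta^*\nabla\ell(x^*)=-z^*$. Substituting this into (4) gives
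$$\langle u,z\rangle-\frac{\beta}{\beta^*}\langle u,z^*\rangle\le\|Mu\|\sqrt{2\beta LG}\qquad\text{for all }u\in\mathbb R^n.\tag{5}$$

**a)** Let $a\in\mathcal F_{\mathcal A}(z^*)$. For $i=2,3$, take $u=a'-a$ with $a'\in\mathcal F_{\mathcal A}(z)$. Then $\langle u,z^*\rangle\le0$, and (5) gives the claim. For $i=1$, pick $a_0\in\mathcal S_{\mathcal A}(x^*)$. Part (a) of Appendix A shows that $\langle a_0,z^*\rangle\ge\lambda$. Hence $\langle a,z^*\rangle\ge\lambda\ge\sigma_{\mathcal A}(z)$, and (5) with $u=-a$ gives the claim.

**b)** The value $h(x^*)$ formed with $(y_3^*,\beta^*)$ and the gap $p_3(x^*)+d_3(y_3^*,\beta^*)$ are both zero. Subtracting the first from the second gives
$$0=\beta^*\big(\alpha-\ell(x^*)\big)+\sum_{a\in\mathcal S_{\mathcal A}(x^*)}c_a\big(1-\langle a,z^*\rangle\big).$$
Every term is nonnegative, so $\langle a,z^*\rangle=1$ for each $a\in\mathcal S_{\mathcal A}(x^*)$. Since $\sigma_{\mathcal A}(z)\le1\le\beta/\beta^*$, inequality (5) with $u=-a$ yields $\sigma_{\mathcal A}(z)-\langle a,z\rangle\le\epsilon_3/2$. ◀
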